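\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathcal R}
\newcommand{\Eig}{\mathrm{Eig}^{\downarrow}}
\newcommand{\Sing}{\mathrm{Sing}^{\downarrow}}
\DeclareMathOperator{\diag}{diag}

\title{A residual proof of the combined perturbation bounds\\ of Chen and Xu}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Xu bounded, in one inequality, the changes in the eigenvalues of a Hermitian matrix and in orthonormal bases of its eigenspaces, when the bases are parallel transported along the segment to the perturbed matrix and the gaps are minimized over that segment. We give a short proof based on the residual of an eigenvector. It involves no Sylvester equations, and the Hoffman--Wielandt inequality is a consequence instead of an ingredient. The same argument gives their singular value bound. It also improves their bounds for a single subspace, assuming only that the relevant gap stays positive along the segment.
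\end{abstract}

\noindent{\bf Keywords} combined perturbation bound, residual, eigenspace, singular subspace, parallel transport, Frobenius norm

\noindent{\bf AMS subject classification} 15A42, 65F15

\section{Introduction}

We write $A^H$, $\R(A)$, $\lambda(A)$ and $\sigma(A)$ for the conjugate transpose, the range, the spectrum and the set of singular values of a matrix $A$. The diagonal matrices $\Eig(A)$ and $\Sing(A)$ list the eigenvalues (for Hermitian $A$) and the singular values in nonincreasing order. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. A norm without a subscript is Euclidean; for a tuple of matrices, its square is the sum of the squared Frobenius norms of the components. A dot means differentiation in $t$.

Two classical estimates compare Hermitian matrices $A$ and $\wt A=A+\Delta A$. The eigenvalues satisfy the Hoffman--Wielandt inequality \cite{hw}
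\begin{equation}\label{hw}
\|\Eig(\wt A)-\Eig(A)\|_F\le\|\Delta A\|_F .
\end{equation}
If $U_1$ and $\wt U_1$ are orthonormal bases of invariant subspaces of $A$ and $\wt A$ of the same dimension, the canonical angles between the subspaces satisfy the Davis--Kahan inequality \cite{dk}
\begin{equation}\label{dk}
\delta\,\|\sin\Theta(U_1,\wt U_1)\|_F\le\|\Delta A\,U_1\|_F .
\end{equation}
Here $\delta$ is the distance between the eigenvalues of $A$ on $\R(U_1)$ and those of $\wt A$ on $\R(\wt U_1)^\perp$. Li and Sun \cite{ls} merged (\ref{hw}) and (\ref{dk}) into one bound.

Chen and Xu \cite{cx} found a combined bound for the bases themselves. They follow a block decomposition of $A+t\Delta A$ from $t=0$ to $t=1$, with bases normalized by $U_j(t)^H\dot U_j(t)=0$. Their main result \cite[Theorem 2.1]{cx} is
\begin{equation}\label{cx}
\|\Eig(\wt A)-\Eig(A)\|_F^2+\sum_{j=1}^k\delta_{j,\min}^2\|U_j(1)-U_j(0)\|_F^2\le\|\Delta A\|_F^2 ,
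\end{equation}
where $\delta_{j,\min}$ is the smallest gap between block $j$ and the other blocks for $0\le t\le1$. Their proof is the only earlier one we know. It differentiates the decomposition, solves a Sylvester equation for each pair of blocks, sums and integrates the resulting estimates, and then applies (\ref{hw}). The singular value case is a second and longer computation.

This note offers the following simplifications.
\begin{enumerate}
\item[(a)] We obtain both terms of (\ref{cx}) from one residual: that of an eigenvector of $A+(t+h)\Delta A$ with respect to $A+t\Delta A$. The only facts about spectra that we quote are the spectral theorem and the continuity of the ordered eigenvalues. In particular, we do not use (\ref{hw}), which is itself the case $k=1$ of (\ref{cx}).
\item[(b)] The singular value bound \cite[Theorem 3.1]{cx}, with its original constants, becomes a special case of the Hermitian argument.
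\item[(c)] The bounds for a single subspace \cite[Theorems 2.2 and 3.2]{cx} follow in a few lines. When the gap along the segment is positive, let $\kappa$ be the spectral norm of the perturbation divided by that gap. We replace their factor $(1-\kappa)^{-1}$ by the smaller $(e^\kappa-1)/\kappa$ and drop their restriction $\kappa<1$.
\end{enumerate}

Several ideas are borrowed. Working along the segment with normalized bases is the approach of \cite{cx}, and the normalization is Kato's parallel transport \cite[Section II.4]{ka}. Expanding a residual in an eigenbasis is a standard device; see \cite{pa}. Proving an eigenvalue bound for nearby matrices and accumulating it along a path is the method of Bhatia and Holbrook \cite{bh82,bho}; see also \cite[Section VI.5]{bh}. Path estimates for spectral projections appear in \cite{ms}. Our contribution is to treat eigenvalues and bases together in the single step of Lemma~\ref{step}.

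Section 2 deals with Hermitian matrices and Section 3 with singular values and singular subspaces. Section 4 is a brief conclusion.

\section{Combined bounds for eigenvalues and eigenspaces}

Let $A$ and $\Delta A$ be $n\times n$ Hermitian matrices and let $A(t)=A+t\Delta A$. Suppose that for $0\le t\le 1$
\begin{equation}\label{dec}
A(t)=U(t)\diag(\Lambda_1(t),\dots,\Lambda_k(t))\,U(t)^H,\qquad U(t)=[U_1(t),\dots,U_k(t)],
\end{equation}
where $U(t)$ is unitary and differentiable, $U_j(t)$ is $n\times r_j$, $\Lambda_j(t)$ is $r_j\times r_j$, and
\begin{equation}\label{par}
U_j(t)^H\dot U_j(t)=0,\qquad j=1,\dots,k .
\end{equation}
These are the hypotheses of \cite[Theorem 2.1]{cx}, with ``differentiable'' in place of ``analytic''. The blocks $\Lambda_j(t)=U_j(t)^HA(t)U_j(t)$ are Hermitian and continuous, and need not be diagonal. Values at $t=0$ are written without an argument and values at $t=1$ with a tilde, so that $U_j=U_j(0)$ and $\wt U_j=U_j(1)$. Put
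\[
\delta_{j,\min}=\min\{|\alpha-\mu| :\ 0\le t\le1,\ \alpha\in\lambda(\Lambda_j(t)),\ \mu\in\lambda(\Lambda_i(t)),\ i\ne j\}.
\]
This gap may be zero. If $k=1$, then $U(t)$ is constant by (\ref{par}), and the gap may be given any nonnegative value.

Call a constant matrix $D_j$ a \emph{weight} for block $j$ if
\begin{equation}\label{weight}
\|(A(t)-\alpha I)z\|\ge\|D_jz\|\quad\text{whenever } 0\le t\le1,\ \alpha\in\lambda(\Lambda_j(t)),\ z\perp\R(U_j(t)).
\end{equation}
Such a $z$ is a combination of eigenvectors from the other blocks, so $D_j=\delta_{j,\min}I$ is a weight. This is the only weight needed before Section 3. Given a weight, we follow the continuous curve
\[
\gamma_j(t)=\bigl(\Eig(\Lambda_j(t)),\ D_jU_j(t)\bigr).
\]
The first lemma bounds its speed.

\begin{Lemma}\label{step}
For each fixed $t\in[0,1)$, as $h\downarrow0$,
\[
\|\gamma_j(t+h)-\gamma_j(t)\|^2\le h^2\|\Delta A\,U_j(t)\|_F^2+o(h^2).
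\]
\end{Lemma}

\begin{proof}
Let $\alpha_q$ and $\beta_q$, $1\le q\le r_j$, be the ordered eigenvalues of $\Lambda_j(t)$ and $\Lambda_j(t+h)$. Since $\beta_q\to\alpha_q$, there is a $\theta=\theta(h)\to1$ such that
\begin{equation}\label{scalar}
(\beta_q-\mu)^2\ge(\beta_q-\alpha_q)^2+\theta\,(\alpha_q-\mu)^2\qquad\text{for all $q$ and all }\mu\in\lambda(A(t)).
\end{equation}
Indeed, equality holds if $\mu=\alpha_q$. In each of the finitely many other cases, equality holds with $1+2(\beta_q-\alpha_q)/(\alpha_q-\mu)$ in place of $\theta$. We take $h$ so small that $\theta>0$.

Choose an orthonormal basis $y_1,\dots,y_{r_j}$ of $\R(U_j(t+h))$ with $A(t+h)y_q=\beta_qy_q$. The residual of $y_q$ with respect to $A(t)$ is $(\beta_qI-A(t))y_q=h\,\Delta A\,y_q$. Expand $y_q$ in an orthonormal eigenbasis of $A(t)$ and apply (\ref{scalar}) to get
\[
h^2\|\Delta A\,y_q\|^2\ge(\beta_q-\alpha_q)^2+\theta\,\|(A(t)-\alpha_qI)y_q\|^2 .
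\]
The orthogonal projector $Q$ onto $\R(U_j(t))^\perp$ commutes with $A(t)$. Hence the last norm is at least $\|(A(t)-\alpha_qI)Qy_q\|$, which is at least $\|D_jQy_q\|$ by (\ref{weight}). Summing over $q$ gives
\[
h^2\|\Delta A\,U_j(t+h)\|_F^2\ge\sum_q(\beta_q-\alpha_q)^2+\theta\,\|D_jQU_j(t+h)\|_F^2 .
\]
The left side is $h^2\|\Delta A\,U_j(t)\|_F^2+o(h^2)$. Since $QU_j(t)=0$, and $Q\dot U_j(t)=\dot U_j(t)$ by (\ref{par}), both $QU_j(t+h)$ and $U_j(t+h)-U_j(t)$ equal $h\dot U_j(t)+o(h)$. So the right side is $\|\gamma_j(t+h)-\gamma_j(t)\|^2+o(h^2)$.
\end{proof}

The second lemma is the familiar one-sided mean value inequality.

\begin{Lemma}\label{mvt}
Let $f:[0,1]\to\mathbb R$ be continuous, and suppose that $f(t+h)\le f(t)+ch+o(h)$ as $h\downarrow0$ for each $t\in[0,1)$. Then $f(1)\le f(0)+c$.
\end{Lemma}

\begin{proof}
For $c'>c$, the function $f(t)-c't$ takes smaller values just to the right of any $t<1$. Its minimum is therefore at $t=1$, so $f(1)-c'\le f(0)$. Let $c'\downarrow c$.
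\end{proof}

We can now prove the main theorem of \cite{cx}.

\begin{Theorem}\label{main}
If {\rm(\ref{dec})} and {\rm(\ref{par})} hold, then
\[
\|\Eig(\wt A)-\Eig(A)\|_F^2+\sum_{j=1}^k\delta_{j,\min}^2\|\wt U_j-U_j\|_F^2\le\|\Delta A\|_F^2 .
\]
\end{Theorem}

\begin{proof}
Let $\gamma=(\gamma_1,\dots,\gamma_k)$. Since $\sum_j\|\Delta A\,U_j(t)\|_F^2=\|\Delta A\|_F^2$, Lemma~\ref{step} gives
\[
\|\gamma(t+h)-\gamma(t)\|\le h\|\Delta A\|_F+o(h).
\]
By the triangle inequality, Lemma~\ref{mvt} applies to $f(t)=\|\gamma(t)-\gamma(0)\|$ with $c=\|\Delta A\|_F$. Thus, for any weights,
\begin{equation}\label{all}
\sum_{j=1}^k\|\Eig(\wt\Lambda_j)-\Eig(\Lambda_j)\|_F^2+\sum_{j=1}^k\|D_j(\wt U_j-U_j)\|_F^2\le\|\Delta A\|_F^2 .
\end{equation}
Take $D_j=\delta_{j,\min}I$. The first sum adds the squared differences in some pairing of the eigenvalues of $A$ with those of $\wt A$. The ordered pairing minimizes such a sum, because for $a\ge a'$ and $b\ge b'$, replacing the pairs $(a,b'),(a',b)$ by $(a,b),(a',b')$ lowers it by $2(a-a')(b-b')\ge0$.
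\end{proof}

\begin{Remark}
Multiple eigenvalues and crossings need no separate treatment. The eigenvalues are never differentiated, and the vectors $y_q$ need not depend continuously on $h$. Taking $k=1$ and $U(t)=I$ proves (\ref{hw}) for all Hermitian $A$ and $\wt A$.
\end{Remark}

\begin{Remark}
The proof in \cite{cx} passes through (\ref{all}) with $D_j=\delta_{j,\min}I$ and with $\|\wt\Lambda_j-\Lambda_j\|_F$ in the first sum. That intermediate inequality is not part of the theorem, and we do not recover it. Following the ordered eigenvalues instead of the matrices $\Lambda_j(t)$ is what makes (\ref{hw}) unnecessary.
\end{Remark}

For a single block we use the same two lemmas. Let $\varphi(\kappa)=(e^\kappa-1)/\kappa$, with $\varphi(0)=1$.

\begin{Theorem}\label{one}
Suppose that {\rm(\ref{dec})} and {\rm(\ref{par})} hold and that $\delta_{1,\min}>0$. With $\kappa=\|\Delta A\|_2/\delta_{1,\min}$,
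\[
\|\Eig(\wt\Lambda_1)-\Eig(\Lambda_1)\|_F^2+\delta_{1,\min}^2\|\wt U_1-U_1\|_F^2\le\varphi(\kappa)^2\|\Delta A\,U_1\|_F^2 .
\]
\end{Theorem}

\begin{proof}
We show that for any invertible weight $D_1$,
\begin{equation}\label{single}
\|\gamma_1(1)-\gamma_1(0)\|\le\varphi(\kappa)\|\Delta A\,U_1\|_F,\qquad\kappa=\|\Delta A\|_2\|D_1^{-1}\|_2 .
\end{equation}
The theorem is the case $D_1=\delta_{1,\min}I$. Put $f(t)=\|\gamma_1(t)-\gamma_1(0)\|$ and $R=\|\Delta A\,U_1\|_F$. Splitting $U_1(t)$ as in \cite{cx}, we have
\[
\|\Delta A\,U_1(t)\|_F\le R+\|\Delta A\|_2\|U_1(t)-U_1\|_F\le R+\kappa f(t).
\]
By Lemma~\ref{step}, $f(t+h)\le f(t)+h(R+\kappa f(t))+o(h)$. If $\kappa=0$, Lemma~\ref{mvt} finishes the proof. Otherwise we use Gronwall's argument: $g(t)=e^{-\kappa t}(R+\kappa f(t))$ satisfies
\[
g(t+h)\le e^{-\kappa h}(1+\kappa h)g(t)+o(h)\le g(t)+o(h).
\]
Lemma~\ref{mvt} gives $g(1)\le g(0)=R$, which is (\ref{single}).
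\end{proof}

This contains \cite[Theorem 2.2 and Corollary 2.1]{cx}.

\begin{Corollary}\label{cor}
If {\rm(\ref{dec})} and {\rm(\ref{par})} hold and $\|\Delta A\|_2<\delta_{1,\min}$, then
\[
\Bigl(1-\frac{\|\Delta A\|_2}{\delta_{1,\min}}\Bigr)^2\|\Eig(\wt\Lambda_1)-\Eig(\Lambda_1)\|_F^2+(\delta_{1,\min}-\|\Delta A\|_2)^2\|\wt U_1-U_1\|_F^2\le\|\Delta A\,U_1\|_F^2 .
\]
The same holds with $\sin\Theta(U_1,\wt U_1)$ in place of $\wt U_1-U_1$.
\end{Corollary}

\begin{proof}
For $0\le\kappa<1$ we have $\varphi(\kappa)=\sum_{i\ge0}\kappa^i/(i+1)!\le(1-\kappa)^{-1}$. Also,
\[
\|\sin\Theta(U_1,\wt U_1)\|_F=\|(I-U_1U_1^H)(\wt U_1-U_1)\|_F\le\|\wt U_1-U_1\|_F .\qedhere
\]
\end{proof}

\section{Combined bounds for singular values and singular subspaces}

Let $B(t)=B+t\Delta B$ be $m\times n$ with $m\ge n$. Suppose that for $0\le t\le 1$
\begin{equation}\label{svd}
B(t)=W(t)\begin{bmatrix}\diag(\Sigma_1(t),\dots,\Sigma_k(t))\\0\end{bmatrix}V(t)^H ,
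\end{equation}
where $W(t)=[W_1(t),\dots,W_{k+1}(t)]$ and $V(t)=[V_1(t),\dots,V_k(t)]$ are unitary and differentiable. For $j\le k$, the block $\Sigma_j(t)$ is $r_j\times r_j$, and $W_j(t)$ and $V_j(t)$ have $r_j$ columns. The block $W_{k+1}(t)$ has $m-n$ columns, and everything with index $k+1$ is omitted if $m=n$. Suppose also that
\begin{equation}\label{par2}
W_j(t)^H\dot W_j(t)=0\quad(j\le k+1),\qquad V_j(t)^H\dot V_j(t)=0\quad(j\le k).
\end{equation}
We keep the tilde convention. For $j\le k$, let $s_j$ be the minimum over $[0,1]$ of the smallest singular value of $\Sigma_j(t)$, and put
\begin{gather*}
\rho_{j,\min}=\min\{|s-s'| :\ 0\le t\le 1,\ s\in\sigma(\Sigma_j(t)),\ s'\in\sigma(\Sigma_i(t)),\ i\ne j\},\\
\sigma_{\min}=\min_js_j,\qquad
\wh\rho_{j,\min}=\begin{cases}\min\{\rho_{j,\min},s_j\},&m>n,\\ \rho_{j,\min},&m=n.\end{cases}
\end{gather*}
If $k=1$, then $V(t)$ is constant and $\rho_{1,\min}$ may be given any nonnegative value. Our definition of $\wh\rho_{j,\min}$ covers the rectangular and square cases, which are stated separately in \cite{cx}.

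We pass to the standard Jordan--Wielandt matrix \cite{ss}. Omitting the argument $t$, set
\[
H=\begin{bmatrix}0&B\\B^H&0\end{bmatrix},\quad
X_j=\begin{bmatrix}W_j&0\\0&V_j\end{bmatrix},\quad
L_j=\begin{bmatrix}0&\Sigma_j\\\Sigma_j^H&0\end{bmatrix}\quad(j\le k),\qquad
X_{k+1}=\begin{bmatrix}W_{k+1}\\0\end{bmatrix},
\]
and $L_{k+1}=0$. Then $H(t)=H(0)+t\Delta H$, where $\|\Delta H\|_F^2=2\|\Delta B\|_F^2$ and $\|\Delta H\|_2=\|\Delta B\|_2$. The eigenvalues of $L_j(t)$, $j\le k$, are the singular values of $\Sigma_j(t)$ and their negatives.

\begin{Lemma}\label{jw}
If {\rm(\ref{svd})} and {\rm(\ref{par2})} hold, then $H(t)$ satisfies {\rm(\ref{dec})} and {\rm(\ref{par})} with bases $X_j(t)$ and blocks $L_j(t)$. The matrices $D_j=\diag(\wh\rho_{j,\min}I_m,\rho_{j,\min}I_n)$, $j\le k$, and $D_{k+1}=\sigma_{\min}I$ are weights.
\end{Lemma}

\begin{proof}
The matrix $[X_1(t),\dots,X_{k+1}(t)]$ is a column permutation of $\diag(W(t),V(t))$, so it is unitary. From (\ref{svd}) and (\ref{par2}) we get $H(t)X_j(t)=X_j(t)L_j(t)$ and $X_j(t)^H\dot X_j(t)=0$. The gap of block $k+1$ is $\sigma_{\min}$, so $D_{k+1}$ is a weight.

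Now fix $j\le k$ and abbreviate $\rho=\rho_{j,\min}$, $\wh\rho=\wh\rho_{j,\min}$. Let $\alpha\in\lambda(L_j(t))$ and $z\perp\R(X_j(t))$. Write $z=z'+z''$, where $z''$ is the orthogonal projection of $z$ onto $\R(X_{k+1}(t))$, and let $v$ consist of the last $n$ entries of $z$. These entries vanish in $z''$, so $\|z'\|\ge\|v\|$. The eigenvalues of the blocks $i\le k$, $i\ne j$, are at distance at least $\rho$ from $\alpha$, and $|\alpha|\ge\wh\rho$ if $m>n$. Therefore
\[
\|(H(t)-\alpha I)z\|^2\ge\rho^2\|z'\|^2+\wh\rho^{\,2}\|z''\|^2\ge\wh\rho^{\,2}\|z\|^2+(\rho^2-\wh\rho^{\,2})\|v\|^2=\|D_jz\|^2 .\qedhere
\]
\end{proof}

The next statement is \cite[Theorem 3.1]{cx}.

\begin{Theorem}\label{svdall}
If {\rm(\ref{svd})} and {\rm(\ref{par2})} hold, then
\begin{multline*}
\|\Sing(\wt B)-\Sing(B)\|_F^2+\frac12\sum_{j=1}^k\Bigl(\wh\rho_{j,\min}^{\,2}\|\wt W_j-W_j\|_F^2+\rho_{j,\min}^2\|\wt V_j-V_j\|_F^2\Bigr)\\
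+\frac{\sigma_{\min}^2}{2}\|\wt W_{k+1}-W_{k+1}\|_F^2\le\|\Delta B\|_F^2 .
\end{multline*}
\end{Theorem}

\begin{proof}
Apply (\ref{all}) to $H(t)$ with the weights of Lemma~\ref{jw}. Its first sum equals $2\sum_{j\le k}\|\Sing(\wt\Sigma_j)-\Sing(\Sigma_j)\|_F^2$. This is at least $2\|\Sing(\wt B)-\Sing(B)\|_F^2$, since the ordered pairing is optimal. Now divide by $2$.
\end{proof}

For one pair of singular subspaces we obtain the following bound.

\begin{Theorem}\label{svdone}
Suppose that {\rm(\ref{svd})} and {\rm(\ref{par2})} hold and that $\wh\rho_{1,\min}>0$. With $\kappa=\|\Delta B\|_2/\wh\rho_{1,\min}$,
\begin{multline*}
2\|\Sing(\wt\Sigma_1)-\Sing(\Sigma_1)\|_F^2+\wh\rho_{1,\min}^{\,2}\|\wt W_1-W_1\|_F^2+\rho_{1,\min}^2\|\wt V_1-V_1\|_F^2\\
\le\varphi(\kappa)^2\bigl(\|\Delta B\,V_1\|_F^2+\|W_1^H\Delta B\|_F^2\bigr).
\end{multline*}
\end{Theorem}

\begin{proof}
Apply (\ref{single}) to $H(t)$ with the weight $D_1$ of Lemma~\ref{jw}. Here $\|D_1^{-1}\|_2=1/\wh\rho_{1,\min}$ and $\|\Delta H\,X_1\|_F^2=\|\Delta B\,V_1\|_F^2+\|W_1^H\Delta B\|_F^2$.
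\end{proof}

\begin{Remark}
When $\kappa<1$, the two inequalities in the proof of Corollary~\ref{cor} turn Theorem~\ref{svdone} into \cite[Theorem 3.2 and Corollary 3.1]{cx}.
\end{Remark}

\section{Conclusion}

Under the hypotheses of \cite{cx}, one residual estimate shows that the curve formed by the ordered eigenvalues of the blocks and the gap-weighted bases moves at speed at most $\|\Delta A\|_F$. The main theorem of \cite{cx} follows by comparing the two ends of this curve. The other three theorems of that paper follow from the same estimate, applied to a single block or to the Jordan--Wielandt matrix.

\end{document}
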